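\documentclass{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Universal Approximation by Physics-Informed Stochastic Configuration Machines: A Short Proof Using a Single Hidden Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Physics-Informed Stochastic Configuration Machine (PI-SCM) of Song, Chen, Cen, Wu and Zhang solves nonlinear differential equations by adding one hidden node at a time. While each update is just a damped linear least-squares step, the known proof of its universal approximation property needs a quantitative node-selection lemma and a uniform second-order remainder estimate. We prove the full theorem without either. If no uniform rate of descent existed, the states at which descent fails would accumulate, together with their unit residual directions. We choose one node at the limit, and a first-order expansion along that node gives a contradiction. The argument needs only a $C^1$ differential operator in place of a $C^2$ one, and for scalar equations it needs no constant-rank hypothesis.
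\end{abstract}

\section{Introduction}

Physics-informed learning approximates the solution of a differential equation by reducing its residual at collocation points \citep{raissi2019}. Stochastic Configuration Networks \citep{wang2017} grow a network node by node and accept a random node only if it passes a supervisory inequality. \citet{song2026} combine the two ideas in the Physics-Informed Stochastic Configuration Machine (PI-SCM). Their main theorem, the universal approximation property, says that an acceptable node exists at every step, for a range of damping factors independent of the step, and hence that the collocation residual tends to zero.

The difficulty is uniformity: each step must remove a fixed fraction of the residual, however small the residual has become. The proof of \citet{song2026}, the only one we know, has two stages. First, a lemma introduces three extremal constants and uses a pigeonhole argument to select, at each state, a node that captures a fixed share of the residual with controlled output weights. Second, all trial steps are confined to a common compact set, the second-order Taylor remainder is bounded there by a fourth constant, and the damping factor is balanced against these bounds.

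We reverse the order, \textbf{taking a limit first and choosing the node afterwards}. The node then only has to be non-orthogonal to one vector at one state, and the full-rank hypothesis supplies such a node directly. The argument merges two classical devices: compactness of the unit sphere, as used for matching pursuit \citep{mallat1993}, and passage to the limit along rejected steps, as used for the Armijo rule \citep{bertsekas1999}. Appendix~\ref{app:related} discusses these and other related results. The paper makes two contributions.

1. \textbf{A short proof of the full theorem.} The proof uses one subsequence, one node and one first-order expansion. It has no auxiliary lemma and no intermediate constants.

2. \textbf{Weaker hypotheses at no extra cost.} Second derivatives of the operator are never used. The constant-rank hypothesis is needed only locally, and not at all for scalar equations.

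\section{Preliminaries of PI-SCM and Problem Statement}

\subsection{Network Architecture}

Let $\Gamma$ be a family of admissible hidden nodes $h(x)=g(w^\top x+b)$ on $\R^n$. Starting from $u_0=0$, PI-SCM forms
\[
u_L=u_{L-1}+\beta_Lh_L,\qquad h_L\in\Gamma,\quad \beta_L\in\R^m .
\]
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $A^\dagger$ for the Moore--Penrose inverse. Two facts follow from the singular value decomposition. The matrix $P=AA^\dagger$ is the orthogonal projector onto the range of $A$, so $A^\top P=A^\top$. If $A$ has rank $\rho\ge1$, then $\|A^\dagger\|=1/\sigma_\rho(A)$, where the $\rho$-th largest singular value $\sigma_\rho$ is a continuous function of the matrix.

\subsection{Problem Statement}

Let $\mathcal D^{(q)}u$ collect the derivatives $D^\gamma u$ with $|\gamma|\le q$. We are given a differential operator $F$, an affine boundary or initial operator $\mathcal B$, and possibly observations $u_{data}$. They are imposed on finite sets $\Omega_p,\Omega_b,\Omega_d$ of sizes $N_p,N_b,N_d$.

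The \emph{collocation state} $z=z(u)\in\R^d$ stacks the values $\mathcal D^{(q)}u(x)$ at all these points. The weighted residual depends on $u$ only through $z$:
\begin{equation}\label{eq:residual}
e(z)=
\begin{bmatrix}
\sqrt{1/N_p}\ \operatorname{col}_{x\in\Omega_p}F\bigl(x,\mathcal D^{(q)}u(x)\bigr)\\[2pt]
\sqrt{\omega_{bc}/N_b}\ \operatorname{col}_{x\in\Omega_b}\mathcal B\bigl(x,\mathcal D^{(q)}u(x)\bigr)\\[2pt]
\sqrt{\omega_{data}/N_d}\ \operatorname{col}_{x\in\Omega_d}\bigl(u_{data}(x)-u(x)\bigr)
\end{bmatrix}\in\R^N .
\end{equation}
Here $\operatorname{col}$ denotes stacking, $\omega_{bc}$ and $\omega_{data}$ are penalty weights, and the last block is absent if there are no observations. The goal is to drive $\E_L=\|e(z(u_L))\|$ to zero. As in \citet{song2026}, ``universal approximation'' refers to this convergence on the fixed collocation sets.

\section{Physics-Informed Stochastic Configuration Machine}

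\subsection{Node Construction and Correction}

Adding $\beta h$ to the network adds $\Phi_h\beta$ to its state, where $\Phi_h=\operatorname{col}_{x,\gamma}\bigl(D^\gamma h(x)I_m\bigr)$ depends only on $h$. The weighted design matrix is the derivative of the residual with respect to $\beta$ at $\beta=0$. Writing $e'$ for the Jacobian of $e$, it is
\begin{equation}\label{eq:design}
M(z,h)=e'(z)\,\Phi_h
\end{equation}
\citep[Eq.~(7) and Appendix~C.2]{song2026}. At the state $z=z(u_{L-1})$, the localized algorithm \textbf{PI-SC-I} gives the new node the damped least-squares weight
\begin{equation}\label{eq:step}
\beta_L(\alpha)=-\alpha\,M(z,h_L)^\dagger e(z),\qquad 0<\alpha\le1 .
\end{equation}

This step may be followed by a correction of the weights of some \emph{active} nodes: all nodes in \textbf{PI-SC-III}, and the last $\min(L,W)$ nodes in \textbf{PI-SC-II}, where $W$ is the window size. Let $z_{loc}$ be the state after the localized step, $\beta_{loc}$ the vector of active weights, and $G$ the matrix whose blocks are $M(z_{loc},h)$ for the active nodes $h$. The corrected weights are $\beta_{loc}+\alpha\Delta\beta$, where
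\begin{equation}\label{eq:correction}
\Delta\beta=G^\dagger\bigl(G\beta_{loc}-e(z_{loc})\bigr)-\beta_{loc}.
\end{equation}
The least-squares systems in Eqs.~(14) and~(24) of \citet{song2026} differ from the one solved here only in the sign of the observational rows, which does not affect the solution.

\subsection{Universal Approximation Property}

We state the hypotheses and results here and prove them in Appendix~\ref{app:proofs}. The hypotheses are those of \citet{song2026}, with $C^2$ relaxed to $C^1$.

\begin{assumption}\label{as:regular}
The activation $g$ belongs to $C^q(\R)$. The collocation states reachable by the algorithm form a bounded set, with closure $\K$. The operator $F$ is $C^1$ in its state argument on an open neighborhood of the local states occurring in $\K$.
\end{assumption}

Thus every iterate has its state in the compact set $\K$, and $e$ is $C^1$ on an open set $U\supset\K$.

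\begin{assumption}\label{as:rank}
There are reference nodes $\psi_1,\dots,\psi_J\in\Gamma$ such that
$M_{\rm ref}(z)=[M(z,\psi_1),\dots,M(z,\psi_J)]$
has full row rank at every $z\in\K$, and each block $M(z,\psi_j)$ has constant rank on $\K$.
\end{assumption}

The main result is Theorem~1 of \citet{song2026}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:regular} and~\ref{as:rank}, there are $\kappa,\bar\alpha\in(0,1]$ with the following property. Let $r\in(1-\kappa\bar\alpha,1)$, and let $0\le\mu_L\le1-r$ with $\mu_L\to0$. At every step $L$ there is a node $h_L\in\Gamma$ such that, for all $\alpha\in((1-r)/\kappa,\bar\alpha]$, the weight~\eqref{eq:step} yields
\begin{equation}\label{eq:supervisory}
\E_{L-1}^2-\E_L^2\ \ge\ (1-r-\mu_L)\,\E_{L-1}^2 .
\end{equation}
If every accepted node and weight satisfy~\eqref{eq:supervisory}, then $\E_L^2$ decreases monotonically to $0$.
\end{theorem}

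The next statement covers their Theorems~2 and~3.

\begin{theorem}\label{thm:correction}
In the setting of Theorem~\ref{thm:main}, each correction of PI-SC-II or PI-SC-III admits an $\bar\alpha'\in[0,1]$, positive whenever $G\Delta\beta\ne0$, such that the weights $\beta_{loc}+\alpha\Delta\beta$ give a residual norm at most $\|e(z_{loc})\|$ for all $\alpha\in[0,\bar\alpha']$. If every localized step satisfies~\eqref{eq:supervisory} and no accepted correction increases the residual norm, then $\E_L^2$ decreases monotonically to $0$.
\end{theorem}

\section{Conclusion}

The universal approximation property of PI-SCM comes down to one observation. A failure of uniform descent would produce a state and a unit vector orthogonal to every reference block at that state, which full row rank forbids. No node-selection estimate or second-order bound is required.

The proof gives no formula for $\bar\alpha$. None is asserted in the theorem or used by the algorithm, and the explicit $\kappa$ of the original proof remains admissible (Remark~\ref{rem:constant}). Like the original theorem, the result concerns the existence of acceptable nodes. The success probability of the random search and the error away from the collocation points are separate questions.

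\appendix
\section*{APPENDIX}

\section{Extended Background and Related Work}\label{app:related}

The works below are cited for credit and comparison. The proofs in Appendix~\ref{app:proofs} invoke none of their results.

\medskip
\noindent\textbf{Stochastic Configuration and Randomized Networks.} The contraction factor $r+\mu_L$ and the passage from it to convergence go back to \citet{wang2017}. The nonlinear algorithms and both theorems are due to \citet{song2026}. We retain from their analysis the factorization~\eqref{eq:design}, the projector form of the linearized step, and the use of constant rank to bound a pseudoinverse. The short proof of Theorem~\ref{thm:correction} also follows theirs. More recently, \citet{yang2026} analyzed residual-driven enrichment of randomized networks, obtaining a projection identity for linear problems and a one-step estimate for nonlinear ones.

\medskip
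\noindent\textbf{Compactness Arguments.} In finite dimensions, matching pursuit converges geometrically because the unit sphere is compact and no unit vector is orthogonal to a complete dictionary \citep{mallat1993}. For the Armijo rule, a limit along rejected steps shows that limit points of gradient-related methods are stationary for a $C^1$ objective \citep[Section~1.2]{bertsekas1999}. Stationarity alone would not give Theorem~\ref{thm:main}, since descent could deteriorate as the states approach a zero of $e$. We therefore take the limit of the state and the \emph{normalized} residual together.

\medskip
\noindent\textbf{Newton and Greedy Descent Methods.} \citet{polyak2017} prove convergence rates for damped Newton steps when the Jacobian is Lipschitz and uniformly surjective. \citet{karimi2016} prove linear convergence of greedy coordinate descent under the Polyak--{\L}ojasiewicz inequality and a Lipschitz condition on the gradient. \citet{gulliksson2016} study Gauss--Newton steps on a greedily enlarged set of Jacobian columns for $C^2$ systems. These analyses, like the original one for PI-SCM, rely on a quadratic bound for the linearization error.

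\section{Proofs of the Universal Approximation Property}\label{app:proofs}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that there is $\kappa\in(0,1]$ such that, with $\bar\alpha=\kappa$, every $z\in\K$ has a node $h\in\Gamma$ for which
\begin{equation}\label{eq:descent}
z^+:=z-\alpha\,\Phi_hM(z,h)^\dagger e(z)\in U
\quad\text{and}\quad
\|e(z^+)\|^2\le(1-\kappa\alpha)\|e(z)\|^2
\qquad\text{for all }\alpha\in(0,\bar\alpha].
\end{equation}

Suppose not. Then for each integer $k\ge1$ there is $z_k\in\K$ at which \emph{every} node fails~\eqref{eq:descent} with $\kappa=\bar\alpha=1/k$. The residual $e_k=e(z_k)$ is nonzero, since otherwise~\eqref{eq:descent} is trivial. Along a subsequence,
\[
z_k\to z_*\in\K,\qquad y_k:=e_k/\|e_k\|\to y\ne0 .
\]
By full row rank, some reference node $h$ satisfies $M(z_*,h)^\top y\ne0$. Fix this node. Put $M_k=M(z_k,h)$, which tends to $M_*=M(z_*,h)$, and $P_k=M_kM_k^\dagger$. Let $\alpha_k\in(0,1/k]$ be a value of $\alpha$ for which $h$ fails at $z_k$, and let $s_k=-\alpha_k\Phi_hM_k^\dagger e_k$ be the failed step.

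The matrices $M_k$ and $M_*$ have the same rank $\rho\ge1$, so $\|M_k^\dagger\|=1/\sigma_\rho(M_k)\to1/\sigma_\rho(M_*)<\infty$. Hence $s_k=O(\alpha_k\|e_k\|)\to0$. The segments $[z_k,z_k+s_k]$ thus shrink to $z_*$ and eventually lie in $U$. Since $e'$ is continuous at $z_*$ and $e'(z_k)s_k=-\alpha_kP_ke_k$,
\[
e(z_k+s_k)=e_k+\int_0^1e'(z_k+ts_k)\,s_k\,dt=e_k-\alpha_kP_ke_k+o(\alpha_k\|e_k\|).
\]
For large $k$ it is therefore the inequality in~\eqref{eq:descent} that fails. Dividing by $\|e_k\|^2$ gives
\begin{equation}\label{eq:limit}
1-\frac{\alpha_k}{k}\ <\ \bigl\|y_k-\alpha_kP_ky_k+o(\alpha_k)\bigr\|^2\ =\ 1-2\alpha_k\|P_ky_k\|^2+o(\alpha_k).
\end{equation}
This forces $P_ky_k\to0$. But then $M_*^\top y=\lim M_k^\top y_k=\lim M_k^\top P_ky_k=0$, contrary to the choice of $h$. The claim follows.

Now apply the claim at $z=z(u_{L-1})$. For $\alpha\in((1-r)/\kappa,\bar\alpha]$ we have $1-\kappa\alpha<r\le r+\mu_L$. So $\E_L^2\le(r+\mu_L)\E_{L-1}^2$, which is~\eqref{eq:supervisory}. The factors $r+\mu_L$ are at most $1$ and tend to $r<1$, so any sequence $\E_L^2$ satisfying~\eqref{eq:supervisory} decreases to $0$.
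\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correction}]
By~\eqref{eq:correction}, $G\Delta\beta=-GG^\dagger e(z_{loc})$. The derivative at $\alpha=0$ of the squared residual norm along the correction is therefore
\[
2\,e(z_{loc})^\top G\Delta\beta=-2\|G\Delta\beta\|^2 .
\]
If this is negative, any sufficiently small $\bar\alpha'>0$ works. Otherwise take $\bar\alpha'=0$. Corrected states are reachable and so lie in $\K$, where~\eqref{eq:descent} supplies the next node. A correction that does not increase the residual norm preserves $\E_L^2\le(r+\mu_L)\E_{L-1}^2$, and convergence follows as before.
\end{proof}

\subsection{Remarks on the Assumptions and Constants}

These remarks are not needed for the proofs above.

\begin{remark}[Rank hypothesis]\normalfont
Assumption~\ref{as:rank} was used only to find, for given $z_*\in\K$ and $y\ne0$, a node $h$ with $M(z_*,h)^\top y\ne0$ such that $M(\cdot,h)$ has constant rank near $z_*$ in $\K$. If $m=1$, then $M(z_*,h)$ is a nonzero column, and its rank stays equal to $1$ nearby. For scalar equations it therefore suffices that the vectors $M(z,h)$, $h\in\Gamma$, span $\R^N$ at every $z\in\K$.
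\end{remark}

\begin{remark}[Inverse problems]\normalfont
The proof of Theorem~\ref{thm:main} uses nothing about $\Phi_h$ except that it is a fixed matrix. It applies unchanged to the joint estimation of a physical parameter $\lambda$. One replaces $z$ by $(z,\lambda)$ and $\Phi_h$ by $\operatorname{diag}(\Phi_h,I)$, and imposes the two assumptions on this augmented system.
\end{remark}

\begin{remark}[The value of $\kappa$]\label{rem:constant}\normalfont
Put $\Pi_j(z)=M(z,\psi_j)M(z,\psi_j)^\dagger$ and
\[
\kappa_*=\inf_{z\in\K,\ \|y\|=1}\ \max_{j}\|\Pi_j(z)y\|^2\le1 .
\]
Every $\kappa\in(0,1]$ with $\kappa<2\kappa_*$ satisfies~\eqref{eq:descent}, and hence Theorem~\ref{thm:main}, for some $\bar\alpha$. Otherwise, keep $\kappa$ fixed and take failing states $z_k$ for $\bar\alpha=1/k$. Pass to a convergent subsequence along which a single reference node has $\|P_ky_k\|^2\ge\kappa_*$. Then~\eqref{eq:limit} holds with $1-\kappa\alpha_k$ on the left, which gives $2\kappa_*\le\kappa$, a contradiction.

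This range contains the value $a_0/(JB_0)$ used by \citet{song2026}. There $a_0>0$ is the minimum over $\K$ of the least eigenvalue of $M_{\rm ref}M_{\rm ref}^\top$, and $B_0=\max_{z\in\K,\,j}\|M(z,\psi_j)\|^2$. Indeed, their estimate
\[
a_0\le\sum_{j=1}^J\|M(z,\psi_j)^\top\Pi_j(z)y\|^2\le JB_0\max_j\|\Pi_j(z)y\|^2\qquad(\|y\|=1)
\]
shows that $a_0/(JB_0)\le\kappa_*$.
\end{remark}

\end{document}
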